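# A SHARP SCALING THEOREM FOR THE STRICTLY SEMIMONOTONE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

The existence theorem of Parida and Roy accepts a growth condition either on the sum of the products $x_kG_k(x)$ or on their maximum. We determine, for linear $G$, how far the first condition can be extended by positive polynomial weights. Every strictly semimonotone matrix of order $n\ge 2$ becomes a strictly copositive map under weights of degree $n-2$. For $n\ge 3$ there are P-matrices for which no smaller degree will do. When the sign condition is imposed on all of $R^n$, $n\ge4$, no degree serves for all P-matrices. In that setting, weights of fixed degree at most $r$, $r\ge n$, reduce a large optimized handicap $h$ to $h^{\Theta(n/r)}$ in the worst case.

## 1. INTRODUCTION

Given a continuous map $F:R^n_+\to R^n$, the complementarity problem asks for a vector $z$ with

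$$z\ge 0,\quad F(z)\ge 0,\quad \langle z,F(z)\rangle=0. \qquad\ldots(1)$$

Put $G(x)=F(x)-F(0)$. Parida and Roy (1982, Theorem 1) showed that (1) is solvable if, for all $x\ge0$ and $\lambda\ge0$,

$$\langle x,G(\lambda x)\rangle\ge c(\lambda)\langle x,g(x)\rangle, \qquad\ldots(2)$$

and also if

$$\max_k\, x_kG_k(\lambda x)\ge c(\lambda)\langle x,g(x)\rangle. \qquad\ldots(3)$$

Here $g$ is continuous, $\langle x,g(x)\rangle>0$ for $0\ne x\ge0$, and $c(\lambda)\to+\infty$ as $\lambda\to+\infty$. Condition (2) covers the strongly copositive maps of Karamardian (1972), and (3) covers the uniform P-functions of Moré (1974).

Problem (1) does not change when each $F_k$ is multiplied by a positive function, but condition (2) does. Thus (2) can be improved by inserting weights, and we ask how complicated the weights must be before it reaches all the linear maps covered by (3).

For symmetric matrices no weights are needed (see Cottle, Pang and Stone 1992, Section 3.9). The closest earlier work known to us concerns constant weights. E.-Nagy and Végh (2026) use them to reduce the handicap, which measures the failure of positive semidefiniteness and governs the interior point method of Kojima, Megiddo, Noma and Yoshise (1991). They show that already in order three the best constant weights may leave an arbitrarily large handicap. Polynomial multipliers are common in certificates of positivity, where the degree generally has to grow as the margin of positivity shrinks (see Baldi and Slot 2023).

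In this paper we show that, for linear maps on the orthant, the worst-case degree is exactly $n-2$, whatever the margin (Theorems 1 and 2). The lower bound holds for P-matrices, persists under sublinear perturbations of $F$, and remains true if the positive terms of the sum are multiplied by any prescribed factor. We then treat P-matrices on the whole space, and find the best exponent in the reduction of the handicap up to an absolute constant factor (Theorems 3 and 4).

## 2. NOTATIONS AND PRELIMINARIES

We write $e$ for a vector of ones, $\|x\|$ for the Euclidean norm, and $\Delta=\{x\ge0:\langle e,x\rangle=1\}$. For an index set $S$, let $x^S=\prod_{k\in S}x_k$. A form is a homogeneous polynomial.

Let $G$ be continuous and positively homogeneous of degree $\beta>0$. Then (2) holds for some $g$ and $c$ exactly when $\langle x,G(x)\rangle>0$ on $\Delta$, that is, when $G$ is strictly copositive. Likewise (3) holds for some $g$ and $c$ exactly when $\max_k x_kG_k(x)>0$ on $\Delta$. For necessity, take a $\lambda>0$ with $c(\lambda)>0$. For sufficiency, take $c(\lambda)=\lambda^\beta$, $g(0)=0$ and $g(x)=\phi(x)x/\|x\|^2$, where $\phi$ is the sum or the maximum in question.

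For an $n\times n$ matrix $M$, put $t_k(x)=x_k(Mx)_k$. The matrix is strictly semimonotone if $\max_k t_k(x)>0$ on $\Delta$. So the linear maps satisfying (3) are those with a strictly semimonotone matrix. A P-matrix is a matrix with positive principal minors.

Let $\Omega$ be $R^n_+$ or $R^n$. A *weight of degree $r$ on $\Omega$* is a vector $p=(p_1,\dots,p_n)$ of forms of degree $r$, each positive on $\Omega\setminus\{0\}$. No condition is put on their coefficients. Given $M$ and $p$, let

$$T_+(x)=\sum_{k:\,t_k(x)>0}p_k(x)t_k(x),\qquad T_-(x)=-\sum_{k:\,t_k(x)<0}p_k(x)t_k(x).$$

We shall consider, for $\Lambda\ge1$, the inequality

$$T_-(x)\le\Lambda\,T_+(x). \qquad\ldots(4)$$

If the map with components $p_k(x)(Mx)_k$ satisfies (2), then (4) holds on $R^n_+$ with $\Lambda=1$.

For a P-matrix $M$, let $h_r(M)$ be the infimum of the $\Lambda\ge1$ for which some weight on $R^n$ of degree at most $r$ satisfies (4) on all of $R^n$. It is finite by Lemma 1(a) below and compactness. We have $h_0(M)=1+4\hat\kappa^\star(M)$, where $\hat\kappa^\star$ is the optimized handicap of E.-Nagy and Végh (2026).

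For $m\ge2$ and $1\le j\le m$, let

$$W=\{\zeta\in R^m:\langle e,\zeta\rangle=0\},\qquad B_j=\{\zeta\in W:-3\le\zeta_k\le-2\ \text{ for all }k\ne j\}.$$

The set $B_j$ is compact and has interior points in $W$, and $2\le\zeta_j\le3(m-1)$ on it. Polynomials on $W$ are written in the variables $\zeta_1,\dots,\zeta_{m-1}$. We denote by $[f]$ the largest absolute value of a coefficient of a polynomial $f$. The even part of $f$ is the sum of those terms in which every exponent is even.

The following facts are standard (Cottle, Pang and Stone 1992, Theorem 3.3.4 and Section 3.9).

*Lemma 1* — (a) $M$ is a P-matrix if and only if $\max_k t_k(x)>0$ for every nonzero $x\in R^n$.

(b) Let $M$ be strictly semimonotone. Then $Mz>0$ for some $z>0$. Moreover, for every nonempty index set $S$ there is a vector $y(S)\ge0$, vanishing outside $S$, with $(M^Ty(S))_j>0$ for all $j\in S$.

## 3. MAIN RESULTS

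Both lower bounds will be obtained by counting the corners of a Newton polygon. The next lemma collects the elementary facts required.

*Lemma 2* — Let $f$ and $g$ be nonzero polynomials of degree at most $r$ in $\xi_1,\dots,\xi_N$.

(a) Let $E\subset R^N$ be compact with nonempty interior. If $|f|\le A|g|$ on $E$, then $[f]\le CA[g]$, where $C$ depends only on $E$ and $r$.

(b) Let $f^a$ be obtained from $f$ by replacing $\xi_j$ with $\exp(a)\xi_j$. Then $a\mapsto\log[f^a]$ is convex and piecewise linear, and each of its slopes is an exponent of $\xi_j$ in $f$.

(c) If $f\ge0$ on $R^N$ and $g$ is its even part, then $[g]\le[f]\le C[g]$, where $C$ depends only on $N$ and $r$.

PROOF : Both $[f]$ and $\max_E|f|$ are norms on the finite-dimensional space of polynomials of degree at most $r$. This gives (a). The function in (b) is the maximum of $\log|c_\alpha|+a\alpha_j$ over the nonzero terms $c_\alpha\xi^\alpha$ of $f$. In (c), the first inequality is clear. Also $g$ is the average of $f$ over the $2^N$ changes of sign of the variables, so $0\le f\le2^Ng$ and (a) applies. ∎

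We first give the upper bound on the orthant.

*Theorem 1* — Let $M$ be a strictly semimonotone matrix of order $n\ge2$. Then there are forms $p_1,\dots,p_n$ of degree $n-2$, with positive coefficients, such that

$$\sum_k p_k(x)\,x_k(Mx)_k>0\quad\text{for all }0\ne x\ge0. \qquad\ldots(5)$$

PROOF : Take $z$ and $y(S)$ from Lemma 1(b), and put $L_S(x)=\langle y(S),Mx\rangle$. Then $L_S(z)>0$, and $L_S(x)>0$ whenever $x\ge0$ has support $S$. Further,

$$x^SL_S(x)=\sum_{k\in S}y_k(S)\,x^{S\setminus\{k\}}\,t_k(x). \qquad\ldots(6)$$

Let $S_l$ be the set of all indices other than $l$. We claim that there are $c_1,\dots,c_n>0$ such that

$$\Phi(x):=\sum_l c_l\,\frac{L_{S_l}(x)}{x_l}>0\quad\text{for all }x>0. \qquad\ldots(7)$$

This is a form of an inequality of Friedland and Karlin (1975), and we include the short argument. Write $L_{S_l}(x)=\sum_j b_{lj}x_j$. For $j\ne l$ the numbers $a_{lj}=b_{lj}z_j/z_l$ are positive. The Markov chain with these transition rates has a positive stationary vector $c$, which satisfies

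$$\sum_{l\ne j}c_la_{lj}=c_j\sum_{l\ne j}a_{jl}\quad\text{for every }j.$$

Put $x_j=z_j\exp(\xi_j)$. Summing over all ordered pairs $l\ne j$, we get

$$\Phi(x)-\Phi(z)=\sum c_la_{lj}\{\exp(\xi_j-\xi_l)-1\}\ge\sum c_la_{lj}(\xi_j-\xi_l)=0.$$

Since $\Phi(z)>0$, (7) follows.

Now let $c_S=c_l$ if $S=S_l$, and $c_S=1$ if $|S|\le n-2$. Define

$$H_s(x)=\sum_{|S|=s}c_S\,x^SL_S(x),\qquad 1\le s\le n-1.$$

For $0\le s\le n-2$, let $\Delta_s$ be the set of points of $\Delta$ with at most $s$ positive coordinates, and let $\Delta_{n-1}=\Delta$. These sets are compact, and $\Delta_0$ is empty. The form $H_s$ vanishes on $\Delta_{s-1}$. At a point with exactly $s$ positive coordinates it has a single nonzero term, which is positive. At a point $x>0$ we have $H_{n-1}(x)=x_1\cdots x_n\Phi(x)>0$. Hence $H_s>0$ on $\Delta_s\setminus\Delta_{s-1}$ for every $s$.

We choose $\nu_1,\dots,\nu_{n-1}>0$ successively so that $\Psi_s=\nu_1H_1+\dots+\nu_sH_s$ is positive on $\Delta_s$, starting with $\Psi_0=0$. Suppose that $\Psi_{s-1}>0$ on $\Delta_{s-1}$. The compact set $\{x\in\Delta_s:\Psi_{s-1}(x)\le0\}$ misses $\Delta_{s-1}$, so $H_s$ is bounded below on it by a positive number. Since $H_s\ge0$ on $\Delta_s$, any sufficiently large $\nu_s$ will do.

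Finally, put

$$p_k(x)=\delta\langle e,x\rangle^{n-2}+\sum_{s=1}^{n-1}\nu_s\langle e,x\rangle^{n-1-s}\sum_{|S|=s,\ k\in S}c_S\,y_k(S)\,x^{S\setminus\{k\}}.$$

For $\delta>0$ these are forms of degree $n-2$ with positive coefficients. By (6), $\sum_kp_kt_k=\Psi_{n-1}+\delta\sum_kt_k$ on $\Delta$. This is positive for small $\delta$, and (5) follows by homogeneity. ∎

The next theorem shows that the degree cannot be lowered, even if (5) is weakened to (4).

*Theorem 2* — Let $n\ge3$ and $\Lambda\ge1$. There are a P-matrix $M$ of order $n$ and a compact set $X$ of positive vectors such that

(a) no component of $Mx$ vanishes on $X$, and

(b) every weight on $R^n_+$ of degree at most $n-3$ violates (4) at some point of $X$.

PROOF : Let $m=n-1$, and number the coordinates $0,1,\dots,m$. Let $K\ge6m$ be a number to be chosen later, and let $\varepsilon=1/(2K^{m+1})$. Put

$$z_j=x_j-K^jx_0\quad(1\le j\le m),\qquad \mu=\frac1m\sum_{j=1}^m z_j,$$

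and define $M$ by

$$(Mx)_0=x_0-2\mu,\qquad (Mx)_j=z_j-(1-\varepsilon)\mu\quad(1\le j\le m). \qquad\ldots(8)$$

We check the criterion of Lemma 1(a). Let $x\ne0$. Replacing $x$ by $-x$ if necessary, we may suppose that $x_0\ge0$.

- If $x_0>0$ and $\mu\le0$, then $t_0>0$.
- If $x_0>0$ and $\mu>0$, take $j$ with $z_j$ largest. Then $z_j\ge\mu$, so $x_j$ and $(Mx)_j$ are both positive.
- If $x_0=0$, take $j$ with $|z_j|$ largest. Then $x_j=z_j\ne0$ and $|\mu|\le|z_j|$, so $t_j\ge\varepsilon z_j^2>0$.

Thus $M$ is a P-matrix.

For $\mu\in R$ and $\zeta\in W$, let $x(\mu,\zeta)$ be the point with $x_0=1$ and $x_j=\mu+K^j+\zeta_j$. At this point $z=\mu e+\zeta$ and $(Mx)_j=\zeta_j+\varepsilon\mu$. Let

$$X=\{x(\mu,\zeta):1\le\mu\le2K^{m+1},\ \zeta\in B_1\cup\dots\cup B_m\}.$$

The points of $X$ are positive vectors. At a point of $X$ with $\zeta\in B_j$, we have $2\le(Mx)_j\le3m$, while every other component of $Mx$, including $(Mx)_0$, is at most $-1$. This proves (a).

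Assume that a weight $p$ of degree $r\le m-2$ satisfies (4) on $X$. For $1\le k\le m$, put $f_k(\mu,\zeta)=p_k(x(\mu,\zeta))$. These are nonzero polynomials of degree at most $r$. At a point of $X$ with $\zeta\in B_j$, only $t_j$ is positive, and (4) gives

$$0<x_kf_k\le3m\Lambda\,x_jf_j\qquad(1\le k\le m). \qquad\ldots(9)$$

Let $0\le a\le m+1$ and $\mu=K^a\xi$, where $1\le\xi\le2$. Since $K\ge6m$, the corresponding points of $X$ satisfy

$$\tfrac12K^{\max(a,k)}\le x_k\le4K^{\max(a,k)}\qquad(1\le k\le m).$$

Hence, for $(\xi,\zeta)\in[1,2]\times B_j$,

$$0<K^{\max(a,k)}f_k(K^a\xi,\zeta)\le24m\Lambda\,K^{\max(a,j)}f_j(K^a\xi,\zeta). \qquad\ldots(10)$$

Define

$$\theta_k(a)=\max(a,k)+\log_K\,[f_k(K^a\xi,\zeta)],$$

the coefficients being taken with respect to $(\xi,\zeta)$. The sets $[1,2]\times B_j$ do not depend on $K$ or $a$. So (10) and Lemma 2(a) give a constant $C$, depending only on $n$, such that

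$$|\theta_k(a)-\theta_j(a)|\le\eta:=\log_K(C\Lambda) \qquad\ldots(11)$$

for all $1\le j,k\le m$ and $0\le a\le m+1$.

By Lemma 2(b), $\theta_j$ is the sum of $\max(a,j)$ and a convex function. Therefore $\theta_j(j+1)-2\theta_j(j)+\theta_j(j-1)\ge1$. By (11),

$$\theta_1(j+1)-2\theta_1(j)+\theta_1(j-1)\ge1-4\eta\qquad(1\le j\le m).$$

Adding these inequalities, we obtain

$$m(1-4\eta)\le\{\theta_1(m+1)-\theta_1(m)\}-\{\theta_1(1)-\theta_1(0)\}.$$

All slopes of $\theta_1$ lie between $0$ and $r+1$, so the right side is at most $r+1\le m-1$. Thus $\eta\ge1/(4m)$, that is, $K\le(C\Lambda)^{4m}$. Choosing $K$ larger than this at the outset, we get a contradiction. This proves (b). ∎

The two theorems carry over to asymptotically linear maps and to polynomials which need not be homogeneous.

*Corollary 1* — Let $F:R^n_+\to R^n$ be continuous, with $\|F(x)-Mx\|=o(\|x\|)$ as $\|x\|\to\infty$.

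(a) If $n\ge2$ and $M$ is strictly semimonotone, there are polynomials $\pi_k$ of degree $n-2$, positive on $R^n_+$, and a $c>0$ such that $\sum_k\pi_k(x)x_kF_k(x)\ge c\|x\|^n$ for all $x\ge0$ of sufficiently large norm.

(b) Let $n\ge3$, let $M$ be the matrix of Theorem 2 for $\Lambda=4$, and let $d>0$. Then the following holds for all sufficiently large $\alpha$. If the $\pi_k$ are any polynomials of degree at most $n-3$ which are positive on the simplex $\{x\ge0:\langle d,x\rangle=\alpha\}$, then $\sum_k\pi_k(x)x_kF_k(x)<0$ at some point of that simplex.

PROOF : For (a), take $\pi_k(x)=p_k(x+e)$, with $p$ as in Theorem 1. The sum then differs by $o(\|x\|^n)$ from the form of degree $n$ in (5).

For (b), Theorem 2(a) shows that each $|(Mx)_k|/\|x\|$ is bounded away from zero on the positive multiples of points of $X$. So, for large $\alpha$, we have $\frac12\le F_k(x)/(Mx)_k\le2$ at all such multiples lying in the simplex. Homogenizing with $\langle d,x\rangle/\alpha$, we see that $\pi$ agrees on the simplex with a weight of degree $n-3$. By Theorem 2(b) and homogeneity, $T_->4T_+$ at one of these multiples. There the sum is at most $2T_+-\frac12T_-<0$. ∎

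*Remark 1* : Parida and Roy prove their result under (2) by showing that, if (1) has no solution, every simplex $\{x\ge0:\langle d,x\rangle=\alpha\}$ contains a point with $\langle x,F(x)\rangle<0$. By Corollary 1(a), this test proves solvability for all the maps considered there, once their components are scaled by polynomials of degree $n-2$. By Corollary 1(b), with any smaller degree it can fail on every large simplex, even for an affine uniform P-function and even if the polynomials depend on the simplex.

*Remark 2* : Each degree up to $n-2$ admits new matrices. For $1\le r\le n-2$, take the matrix (8) of order $r+2$, with $\Lambda=1$, and form its direct sum with the identity of order $n-r-2$. Restriction to the first $r+2$ coordinates shows that no weight of degree less than $r$ satisfies (5). A weight of degree $r$ is obtained by using $\langle e,x\rangle^r$ in the new rows and adding a small multiple of it to the forms of Theorem 1 in the others.

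The uniform P-property concerns differences of points of $R^n_+$, and these fill $R^n$. It is therefore natural to impose (4) on the whole space. We first show how much weights can achieve there. The construction uses the geometrically spaced nodes of Newman (1964), and clears denominators in the manner of Beigel, Reingold and Spielman (1995).

*Theorem 3* — Let $M$ be a P-matrix of order $n$, let $r\ge0$, and let $l=\lfloor r/(4n)\rfloor$. Then

$$h_r(M)\le8n^2\,h_0(M)^{1/(2l+1)}.$$

PROOF : Let $\Lambda>h_0(M)$. Multiplying the rows of $M$ by positive constants changes none of the $h_r$. So we may suppose that (4) holds on $R^n$ with $p=e$. For $x\ne0$, the vector $t=t(x)$ is nonzero, and $\|t\|\le\sum_k|t_k|\le2n\Lambda\max_kt_k$. Put

$$\tau_k=t_k/\|t\|,\qquad A=(2n\Lambda)^{1/(2l+1)},\qquad b_i=A^{-i}.$$

Then $|\tau_k|\le1$ for all $k$, and $\max_k\tau_k\ge b_{2l+1}$. Consider

$$\rho(\tau)=\prod_{i=1}^{l}\frac{\tau^2+b_{2i-1}^2}{\tau^2+b_{2i}^2},\qquad \phi(\tau)=\tau\prod_{i=1}^{l}\frac{\max(\tau,b_{2i-1})^2}{\max(\tau,b_{2i})^2}.$$

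At $b_0,b_1,\dots,b_{2l+1}$ the function $\phi$ takes the values $1$ and $1/A$ alternately. It is monotone between consecutive nodes and increasing on $[0,b_{2l}]$. Hence $\phi\le1$ on $[0,1]$, and $\phi\ge1/A$ on $[b_{2l+1},1]$.

For $\tau>0$, the logarithm of $\tau\rho(\tau)/\phi(\tau)$ is the alternating sum of the numbers

$$\omega_i=\log\{1+\min(\tau/b_i,\,b_i/\tau)^2\},\qquad1\le i\le2l.$$

These lie in $[0,\log2]$, and each set $\{i:\omega_i>s\}$ consists of consecutive integers. The sum of $(-1)^i$ over such a set is $0$ or $\pm1$. Integrating over $0\le s\le\log2$, we find that the alternating sum has absolute value at most $\log2$. Thus

$$|\tau|\rho(\tau)\le2\ \text{ for }|\tau|\le1,\qquad \tau\rho(\tau)\ge\frac1{2A}\ \text{ for }b_{2l+1}\le\tau\le1. \qquad\ldots(12)$$

Now put

$$p_k=\prod_{i=1}^{l}\Big\{\big(t_k^2+b_{2i-1}^2\|t\|^2\big)\prod_{j\ne k}\big(t_j^2+b_{2i}^2\|t\|^2\big)\Big\}.$$

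This is a weight on $R^n$ of degree $4ln\le r$, and $p_k$ equals $\rho(\tau_k)$ times a positive factor independent of $k$. By (12), this weight satisfies

$$T_-/T_+\le4nA\le8n^2\Lambda^{1/(2l+1)}.$$

Letting $\Lambda$ decrease to $h_0(M)$ completes the proof. ∎

*Theorem 4* — Let $n\ge4$ be even. There are P-matrices $M_\varepsilon$ of order $n$, $0<\varepsilon<1/(4n)$, such that $h_0(M_\varepsilon)\le3n/\varepsilon$ and, for every $r\ge0$,

$$h_r(M_\varepsilon)\ge c\,\varepsilon^{-1/(4q+1)},\qquad q=\lfloor r/(n-2)\rfloor,$$

where $c>0$ depends only on $n$ and $r$.

PROOF : Let $n=2m$, and write $x=(u,v)$ with $u,v\in R^m$. Put

$$\mu=\frac1m\langle e,u-v\rangle,\qquad w=2u-v-\mu e,\qquad M_\varepsilon x=(w,\ u+\varepsilon v). \qquad\ldots(13)$$

With $s=\langle e,u\rangle$, we have $\langle e,w\rangle=s$ and

$$\langle x,M_\varepsilon x\rangle=2\|u\|^2+\varepsilon\|v\|^2-\mu s. \qquad\ldots(14)$$

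Let $x\ne0$. If $\mu s\le0$, then (14) is positive. Otherwise, replacing $x$ by $-x$ if necessary, suppose that $\mu>0$ and $s>0$. Choose $i$ with $w_i\ge s/m$. If $u_i\ge\varepsilon\mu/4$, then $u_iw_i\ge\varepsilon\mu s/(4m)$. If $u_i<\varepsilon\mu/4$, then $-v_i=w_i+\mu-2u_i\ge s/m+\mu/2$, and so

$$v_i(u_i+\varepsilon v_i)=|v_i|\,(\varepsilon|v_i|-u_i)\ge\frac{\varepsilon\mu s}{4m}.$$

In every case some $t_k$ is positive, so $M_\varepsilon$ is a P-matrix. For $p=e$, these estimates and (14) also give $T_--T_+\le(4m/\varepsilon)T_+$. Hence $h_0(M_\varepsilon)\le1+2n/\varepsilon\le3n/\varepsilon$.

Now let a weight $p$ on $R^n$ of degree at most $r$ satisfy (4) everywhere. For $u\in R^m$ and $\zeta\in W$, let

$$x(u,\zeta)=(u,\ u-5e-\zeta).$$

At this point $\mu=5$ and $w=\zeta+u$. In particular, the point is never zero. Thus the polynomials $f_k(u,\zeta)=p_k(x(u,\zeta))$, $1\le k\le m$, are positive on all of $R^m\times W$.

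Suppose that $4m\varepsilon\le u_k\le1$ for all $k$, and that $\zeta\in B_j$. Then $-4m\le v_k\le-1$, so the products $v_k(u_k+\varepsilon v_k)$ are all nonpositive. Also $0<w_j\le3m$, and $w_k\le-1$ for $k\ne j$. Therefore (4) gives

$$u_kf_k\le3m\Lambda\,u_jf_j\qquad(1\le k\le m). \qquad\ldots(15)$$

Let $g_k$ be the even part of $f_k$. Choose $i$ with $[g_i]$ largest, and a term of $g_i$ whose coefficient has absolute value $[g_i]$. The exponents $\alpha_1,\dots,\alpha_m$ of $u_1,\dots,u_m$ in this term are even, and their sum is at most $r$. So there is a $j\ne i$ with $\alpha_j/2\le r/(2m-2)$, and hence $\alpha_j\le2q$. Fix this $j$.

Let $g_k^a$ be obtained from $g_k$ by replacing $u_j$ with $\exp(a)u_j$, and put

$$\theta_k(a)=\log[g_k^a],\qquad D(a)=a+\theta_j(a)-\theta_i(a),\qquad L=-\log(8m\varepsilon)>0.$$

Let $-L\le a\le0$ and $u\in[\frac12,1]^m$. After the same replacement, (15) applies and gives

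$$f_i^a\le6m\Lambda\exp(a)f_j^a\ \text{ for }\zeta\in B_j,\qquad \exp(a)f_j^a\le6m\Lambda f_i^a\ \text{ for }\zeta\in B_i.$$

The polynomial $f_k^a$ is positive and has even part $g_k^a$. By Lemma 2(a) and (c), there is a constant $C$, depending only on $n$ and $r$, such that

$$|D(a)|\le\eta:=\log(C\Lambda)\qquad(-L\le a\le0). \qquad\ldots(16)$$

The choice of $i$ also gives $D(0)\le0$.

By Lemma 2(b), $\theta_i$ and $\theta_j$ are convex with even nonnegative slopes. Since $\theta_i(a)\ge\theta_i(0)+\alpha_ja$ for all $a$, the slopes of $\theta_i$ on $[-L,0]$ belong to $\{0,2,\dots,2q\}$. Divide $[-L,0]$ into the intervals on which $\theta_i$ is linear. There is at most one interval for each of these slopes.

On each interval $D$ is convex with odd slopes. It therefore consists of a decreasing part followed by an increasing part, either of which may be absent. The slopes have absolute value at least $1$, so by (16) each part has length at most $2\eta$. On the interval where $\theta_i$ has slope $0$ there is no decreasing part. On the interval which ends at $0$, the increasing part has length at most $\eta$, because $D(0)\le0$. Adding the lengths, we get

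$$L\le4q\eta+2\eta-\eta=(4q+1)\eta.$$

Thus $\Lambda\ge C^{-1}(4n\varepsilon)^{-1/(4q+1)}$, as required. ∎

Let $\gamma(n,r)$ be the infimum of the $\gamma\ge0$ for which $h_r(M)/h_0(M)^\gamma$ is bounded over all P-matrices of order $n$.

*Corollary 2* — For $r\ge n\ge4$,

$$\frac{n}{11r}\le\gamma(n,r)\le\frac{4n}{r}.$$

If $n\ge4$ is even and $r\le n-3$, then $\gamma(n,r)=1$.

PROOF : The upper bound follows from Theorem 3, since $2l+1\ge r/(4n)$. For even $n$, letting $\varepsilon\to0$ in Theorem 4 gives $\gamma(n,r)\ge1/(4q+1)$. For odd $n$, take the direct sum of the matrix $M_\varepsilon$ of order $n-1$ with the $1\times1$ identity. This does not increase $h_0$, and restriction to the first $n-1$ coordinates shows that it does not decrease $h_r$. So the same bound holds with $q=\lfloor r/(n-3)\rfloor$. In both cases $4q+1\le10r/n+1\le11r/n$ when $r\ge n$. For the last assertion we have $q=0$ and $h_r\le h_0$. ∎

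*Remark 3* : Proposition 1.6 of E.-Nagy and Végh (2026) shows that $h_0$ is unbounded in order three. Theorem 2 shows that in order $n$ this unboundedness persists through degree $n-3$, even when (4) is tested only on the orthant. By Theorem 1, on the orthant it stops exactly there. On the whole space, Corollary 2 shows that for $n\ge4$ it persists in every degree. In particular, no degree depending on $n$ alone makes the sum in (5) positive on $R^n\setminus\{0\}$ for all P-matrices.

*Remark 4* : Theorem 4 says that weights built from rational functions of the separate normalized products $\tau_k$, as in Theorem 3, are optimal up to a constant factor in the exponent. Sherstov (2009) proved a result in the same spirit for sign representations of intersections of halfspaces, by a different method. We have not determined the exact value of $\gamma(n,r)$ for large $r$.
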